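# A short proof of the equivalences among the chi measure, Hoffman constant, and Renegar's distance to ill-posedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Peña, Vera, and Zuluaga. For Euclidean norms, the chi measure of a full column rank matrix $A$ equals the largest Hoffman constant among the row signings of $A$, and also the Hoffman constant of $A$ stacked on $-A$. If $A$ has no zero rows, then the strictly feasible signings suffice, and the smallest of their distances to ill-posedness is $1/\chi(A)$. All these identities follow from one cycle of inequalities, each proved from the definitions. The proof uses no square submatrices, determinants, or duality theorems.

## 1 Introduction

We give an elementary proof of the identities, due to Peña, Vera, and Zuluaga [13], that link the chi measure of a full column rank matrix with the Hoffman constants and distances to ill-posedness of its row signings.

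The three quantities come from different problems. The chi measure $\chi(A)$ bounds the solutions of weighted least-squares problems uniformly in the weights [2, 3, 18, 19], and a variant of it controls the running time of the Vavasis–Ye algorithm [22]. The Hoffman constant $H(A)$ converts the residual of a point in the system $Ax\le b$ into a bound on its distance to the solution set [8]. Such bounds underlie many proofs of linear convergence [11]. Renegar's distance $\mathcal R(A)$ measures how far $A$ must be perturbed before $Ax<0$ loses its solutions [17].

The proof in [13] and the shorter one in its revision [14] both rest on three imported results.

- The formula $\chi(A)=\max_J\|A_J^{-1}\|$, where $A_J$ ranges over the nonsingular $n\times n$ submatrices of $A\in\mathbb R^{m\times n}$ [5, 23]. It is commonly derived from a determinantal expansion of weighted least-squares solutions.
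- A companion formula for $H(A)$ over the same submatrices [10, 15, 23]. Its derivation in [15] uses tangent cones, convex duality, and a reduction to linearly independent rows.
- The identity $H(A)=1/\mathcal R(A)$ for feasible $Ax<0$, obtained by comparing dual formulas for its two sides [15, 17].

The later article [16] obtains related identities for box-constrained systems, in a framework that is also built on [15].

Our proof needs none of these three results. Transposing the matrix in the definition of $\chi(A)$ shows that $1/\chi(A)$ is the infimum of $\|A^{\mathsf T}v\|/\|v\|$ over the nonzero vectors $v=DAx$ with $D$ diagonal and nonnegative. We read this ratio in two ways. For generic $x$, it is the norm of a rank-one perturbation that makes a strictly feasible signing of $A$ infeasible. The slope of the residual norm of a consistent system $Ax\le b$, at any infeasible point, is also a ratio of this form. The first reading bounds $\chi$ by $1/\mathcal R$, and the second bounds $H$ by $\chi$. A direct proof of $1/\mathcal R\le H$ closes the cycle. We do not even need to know beforehand that $\chi(A)$ and $H(A)$ are finite.

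The individual devices are classical. The study of the chi measure through sign patterns goes back to Stewart [18] and O'Leary [12], and was developed by Tunçel [21] and by Todd, Tunçel, and Ye [20]. The inequality $H(A)\le\chi(A)$ appears in [7, 23]. Deducing an error bound from a bound on slopes is Ioffe's method [9], which Azé and Corvellec [1] applied to Hoffman constants. We carry it out with the penalty function from Hiriart-Urruty's finite-dimensional proof of Ekeland's principle [6]. The rank-one perturbation is that of the Eckart–Young theorem, and our proof of $1/\mathcal R\le H$ is one step of the Lyusternik–Graves iteration; see [4] for both. Choosing a signing from a generic point, and comparing Hoffman constants by adding rows, already occur in [13, 14]. Our contribution is to combine these devices so that no formula for $\chi$ or $H$ in terms of submatrices is needed.

## 2 Definitions of $\chi(\cdot)$, $H(\cdot)$, and $\mathcal R(\cdot)$

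Vectors carry the Euclidean norm and matrices the spectral norm. Inequalities, the positive part $y_+$, and the absolute value $|y|$ are taken entrywise, and $\mathbf 1$ is the vector of ones.

For $A\in\mathbb R^{m\times n}$ of full column rank, the *chi measure* is
$$
\chi(A):=\sup\left\{\|(A^{\mathsf T}DA)^{-1}A^{\mathsf T}D\| : D=\operatorname{Diag}(d),\ d\in\mathbb R^m_{++}\right\}.
$$
For a nonzero matrix $B$, write $P_B(b):=\{x:Bx\le b\}$. The *Hoffman constant* is
$$
H(B):=\sup\left\{\frac{\operatorname{dist}(u,P_B(b))}{\|(Bu-b)_+\|} : P_B(b)\ne\emptyset,\ u\notin P_B(b)\right\}.
$$
For now we allow both suprema to be $+\infty$.

When $Bx<0$ is feasible, *Renegar's distance to ill-posedness* is
$$
\mathcal R(B):=\inf\{\|\Delta\| : (B+\Delta)x<0\text{ is infeasible}\}.
$$
It is positive, because a solution of $Bx<0$ remains a solution under all sufficiently small perturbations of $B$.

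We will use $\chi(A)$ only through the following transposed form of its definition.

**Proposition 1.** *Suppose $A\in\mathbb R^{m\times n}$ has full column rank and $0\le c<\infty$. Then $\chi(A)\le c$ if and only if*
$$
\|DAx\|\le c\,\|A^{\mathsf T}DAx\|\quad\text{for all }x\in\mathbb R^n\text{ and all diagonal }D\ge0. \tag{1}
$$

*Proof.* Let $D$ be diagonal with positive diagonal entries. The matrix in the definition of $\chi(A)$ has the same norm as its transpose $DA(A^{\mathsf T}DA)^{-1}$. This transpose maps $A^{\mathsf T}DAx$ to $DAx$, and $A^{\mathsf T}DAx$ ranges over all of $\mathbb R^n$. Hence $\chi(A)\le c$ if and only if the inequality in (1) holds for all $x$ and all such $D$. By continuity, it then holds for all diagonal $D\ge 0$. □

## 3 Proof of the equivalences among $\chi(\cdot)$, $H(\cdot)$, and $\mathcal R(\cdot)$

Following [13], denote the signings of $A\in\mathbb R^{m\times n}$, its strictly feasible signings, and the stacked matrix by
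$$
\mathbb S(A):=\{\operatorname{Diag}(s)A : s\in\{-1,1\}^m\},
$$
$$
\mathbb D(A):=\{\hat A\in\mathbb S(A):\hat Ax<0\text{ is feasible}\},\qquad
\mathbf A:=\begin{bmatrix}A\\-A\end{bmatrix}.
$$

**Theorem 1** (Peña, Vera, and Zuluaga [13]). *Suppose $A\in\mathbb R^{m\times n}$ has full column rank. Then $\chi(A)$ is finite and*
$$
\chi(A)=\max_{\hat A\in\mathbb S(A)}H(\hat A)=H(\mathbf A). \tag{2}
$$
*If moreover $A$ has no zero rows, then*
$$
\chi(A)=\max_{\hat A\in\mathbb D(A)}H(\hat A)=\max_{\hat A\in\mathbb D(A)}\frac1{\mathcal R(\hat A)}. \tag{3}
$$

The next three propositions lead from $\chi$ to $1/\mathcal R$, from $1/\mathcal R$ to $H$, and from $H$ back to $\chi$. The first comes from a rank-one perturbation.

**Proposition 2.** *Suppose $A\in\mathbb R^{m\times n}$ has full column rank and no zero rows. Then $\mathbb D(A)\ne\emptyset$ and*
$$
\chi(A)\le\max_{\hat A\in\mathbb D(A)}\frac1{\mathcal R(\hat A)}<\infty.
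$$

*Proof.* The points $x$ for which $Ax$ has no zero entry form the complement of finitely many hyperplanes, so they are dense in $\mathbb R^n$. Fix such an $x$ and put $\hat A:=-\operatorname{Diag}(\operatorname{sign}(Ax))A$. Then $\hat Ax<0$, so $\hat A\in\mathbb D(A)$. Let $c$ be the maximum in the statement. It is finite because $\mathbb D(A)$ is a finite set and $\mathcal R$ is positive.

Let $D\ge0$ be diagonal and suppose $v:=DAx\ne0$. Each nonzero entry of $v$ has the sign of the corresponding entry of $Ax$, so $w:=|v|$ satisfies $\hat A^{\mathsf T}w=-A^{\mathsf T}v$. Put
$$
\Delta:=-\frac{ww^{\mathsf T}\hat A}{\|w\|^2}.
$$
Then $w^{\mathsf T}(\hat A+\Delta)=0$. Since $w\ge0$ and $w\ne0$, no $z$ satisfies $(\hat A+\Delta)z<0$. Therefore
$$
\frac1c\le\mathcal R(\hat A)\le\|\Delta\|=\frac{\|A^{\mathsf T}v\|}{\|v\|}.
$$
This is the inequality in (1), which is trivial when $v=0$. It thus holds for a dense set of $x$, and by continuity for all $x$. Proposition 1 gives $\chi(A)\le c$. □

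For the second inequality, we use the error bound for $B$ to reduce the residual of a perturbed system.

**Proposition 3.** *Suppose $Bx<0$ is feasible. Then $1/\mathcal R(B)\le H(B)$.*

*Proof.* We may assume $H(B)<\infty$. Let $\Delta$ be such that $(B+\Delta)x<0$ is infeasible. Then
$$
r(u):=\|((B+\Delta)u+\mathbf 1)_+\|\ge1\quad\text{for all }u.
$$
Given $u$, put $b:=-\mathbf 1-\Delta u$, so that $\|(Bu-b)_+\|=r(u)$. The set $P_B(b)$ is nonempty, since it contains a large multiple of any solution of $Bx<0$. Its nearest point $x$ to $u$ satisfies
$$
\|x-u\|\le H(B)\,r(u)\qquad\text{and}\qquad (B+\Delta)x+\mathbf 1\le\Delta(x-u).
$$
Hence $\inf r\le r(x)\le\|\Delta\|\,H(B)\,r(u)$. Taking the infimum over $u$ and dividing by $\inf r\ge1$ gives $1\le\|\Delta\|\,H(B)$. Now take the infimum over $\Delta$. □

For the third inequality, we apply (1) to a residual.

**Proposition 4.** *Suppose $A\in\mathbb R^{m\times n}$ has full column rank. Then $H(\mathbf A)\le\chi(A)$.*

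*Proof.* We may assume $\chi(A)<\infty$. Fix $c>\chi(A)$, a vector $b\in\mathbb R^{2m}$ with $P_{\mathbf A}(b)\neq\emptyset$, and a point $z\in P_{\mathbf A}(b)$. Let $f(x):=\|(\mathbf Ax-b)_+\|$.

Consider any $x$ with $f(x)>0$. Let $p,q\in\mathbb R^m$ be the upper and lower halves of $(\mathbf Ax-b)_+$, and put $y:=A(x-z)$. From $\mathbf Ax-b\le\mathbf A(x-z)$ we get
$$
0\le p\le y_+,\qquad 0\le q\le(-y)_+.
$$
So $p$ and $q$ have disjoint supports, and $v:=p-q$ satisfies $\|v\|=f(x)$ and $v=Dy=DA(x-z)$ for some diagonal $D\ge0$. Since $t\mapsto(t_+)^2$ has derivative $2t_+$, the function $f$ is differentiable at $x$, with $\nabla f(x)=A^{\mathsf T}v/\|v\|$. Proposition 1 gives $\chi(A)\|\nabla f(x)\|\ge1$. Thus
$$
c\,\|\nabla f(x)\|>1\quad\text{whenever }f(x)>0. \tag{4}
$$

Now let $u\in\mathbb R^n$. The function $g(x):=\|x-u\|+cf(x)$ is continuous and coercive, so it has a minimizer $\bar x$. Suppose $f(\bar x)>0$. By (4), a step of small length $t>0$ along $-\nabla f(\bar x)$ lowers $cf$ by more than $t$. It raises $\|x-u\|$ by at most $t$, which contradicts minimality. Hence $\bar x\in P_{\mathbf A}(b)$, and
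$$
\operatorname{dist}(u,P_{\mathbf A}(b))\le\|\bar x-u\|=g(\bar x)\le g(u)=c\,\|(\mathbf Au-b)_+\|.
$$
Therefore $H(\mathbf A)\le c$ for every $c>\chi(A)$. □

*Proof of Theorem 1.* We first check that adding rows to a nonzero matrix $B$, in any positions, cannot decrease its Hoffman constant. Given $b$, a point $z\in P_B(b)$, and a point $u\notin P_B(b)$, choose the new right-hand sides so large that both $z$ and $u$ satisfy the new inequalities. The new solution set is a nonempty subset of $P_B(b)$, and the norm of the residual at $u$ is unchanged. So the ratio in the definition of $H$ does not decrease.

Let $\tilde A$ consist of the nonzero rows of $A$. It has full column rank, and $\chi(\tilde A)=\chi(A)$ because zero rows contribute to neither side of (1). Every member of $\mathbb D(\tilde A)$ extends to a member of $\mathbb S(A)$ by adding zero rows. Every member of $\mathbb S(A)$ extends to $\mathbf A$ by adding rows and reordering them, and the order of the rows does not affect $H$. Together with Propositions 2, 3, and 4, this gives
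$$
\chi(A)=\chi(\tilde A)
\le\max_{\hat A\in\mathbb D(\tilde A)}\frac1{\mathcal R(\hat A)}
\le\max_{\hat A\in\mathbb D(\tilde A)}H(\hat A)
\le\max_{\hat A\in\mathbb S(A)}H(\hat A)
\le H(\mathbf A)\le\chi(A). \tag{5}
$$
All terms in (5) are therefore equal, and they are finite by Proposition 2. This proves (2). If $A$ has no zero rows, then $\tilde A=A$ and we obtain (3) as well. □

## 4 Conclusion

For every full column rank matrix $A$, the cycle (5) proves the main theorem of [13], together with the extension of (3) to matrices with zero rows that is noted there. Beyond basic linear algebra and calculus, the only fact used is that a continuous coercive function on a nonempty closed subset of $\mathbb R^n$ attains its minimum.

The cycle requires just one direction of each comparison, which is why exact formulas for the three measures can be dispensed with. It also yields two facts that the proofs in [13, 14] take as inputs: the finiteness of $\chi(A)$ [2, 3, 18, 19], and Hoffman's error bound [8] for matrices of full column rank. Here both come from the persistence of strict inequalities under small perturbations.
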